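# Batching Is Nearly Free in Active Preference-Based Reward Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Asking preference queries in batches saves time, but queries in the same batch cannot react to each other's answers. We show that, for linear rewards, this changes the worst-case number of queries by only logarithmic factors. Consider any set of feasible trajectories with $d$ features, rewards that span a range of at most $B$, and a user with softmax noise. We find an $\varepsilon$-optimal trajectory with $\tilde O(d+d^2/\varepsilon^2)$ comparisons of feasible trajectories. We learn every preference whose reward gap exceeds $\varepsilon$ with $\tilde O(d+d^2/\varepsilon^2+B\min\{1,d/\varepsilon\})$ comparisons. Both algorithms use $O(\log^4(dB/\varepsilon))$ batches, and we prove nearly matching query lower bounds for fully sequential algorithms. The main tool is a potential function given by the mode of a determinantal point process (DPP). The guarantees concern queries and batches, not running time.

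## 1 Introduction

A robot can learn what a person wants by showing two trajectories and asking which is better. If each question depends on the previous answer, the person must wait between questions and the work cannot be shared. Bıyık, Anari and Sadigh [7] therefore ask questions in batches, selected with a DPP. They observe experimentally that larger batches save time and cost data, and they leave the choice of batch sizes open. We ask how much data batching must cost.

The difficulty is that only feasible trajectories can be shown. The query that best splits the remaining hypotheses may not exist, and most existing pairs may be so unequal that the answer says nothing about the size of the gap. Moreover, the best trajectory may be one of exponentially many, so predicting most comparisons correctly is not enough. The known method for arbitrary sets halves the candidates in each iteration [10, 14]. This takes about $d$ iterations and $d^2$ queries, even without noise.

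Our contributions are:

1. A method that reduces any trajectory set to quasi-polynomially many groups of nearly equal reward, using polylogarithmically many batches.
2. Batch algorithms for finding a near-optimal trajectory and for ranking all trajectories. They make no assumption on the dynamics and use no prior.
3. Lower bounds that match both query counts up to logarithmic factors, at every noise level and for any number of batches.

Sections 2 and 3 cover related work and state the results. Sections 4 and 5 develop the reduction, and Section 6 learns on the reduced set. The appendices contain one remaining noise regime and the lower bounds.

## 2 Related Work

**Optimization from Comparisons.** The closest work is by Cohen-Addad et al. [10], who build on the inference dimension of Kane et al. [14]. They optimize any linear function exactly over any subset of $\{0,1\}^d$ with $\tilde O(d^2)$ noiseless comparisons, and extend this to approximate optimization over bounded sets. For integer weights bounded by $W$, they use ties as linear equations and obtain $O(dW\log(dW))$ comparisons. In that setting, Theorem 2 gives $O(d\log^5(dW))$ comparisons in $O(\log^4(dW))$ batches. Our use of near-ties is an approximate version of their idea, and Section 6 adapts the elimination scheme of [10, 14]. The main new ingredient is the reduction in Sections 4 and 5.

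**Active Preference-based Learning.** Efficient active learning is known when queries can be synthesized freely [12, 17] or the ranking is uniformly random [13]. With softmax noise, many guarantees contain a factor exponential in $B$. Ben Yahmed et al. [6] confine it to lower-order regret terms. Chen et al. [9] make the dependence polynomial, in a setting that also allows contexts. For a single context, our optimization bound depends on $B$ only through logarithms.

**Batch Active Learning.** Batched dueling bandits [1] have bounds polynomial in the number of options. Design-based methods for linear preferences have been run in batches in experiments [20]. Our bounds do not depend on the number of trajectories.

**Determinantal Point Processes.** In [7], the mode of a DPP is the batch. We use the value of the mode to measure how much remains unknown about a set. This value is a penalized form of the maximum information gain [18].

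## 3 Problem Statement

**Modeling Choices.** We identify trajectories with their feature vectors. The feasible set $\Phi\subset\mathbb R^d$, with $d\ge2$, is known and bounded. The reward is $R(x)=w^\top x$ for an unknown $w$, and we know a bound $B\ge\sup_\Phi R-\inf_\Phi R$. A query is a pair from $\Phi$, and its *gap* is $|R(x)-R(y)|$. All queries of a batch are chosen before any of them is answered.

**User Models.** Responses are independent, and their distribution depends only on the pair.

- A *softmax user*, as in [7], prefers $x$ to $y$ with probability $\sigma(R(x)-R(y))$, where $\sigma(u)=1/(1+e^{-u})$.
- A *$\nu$-user* either states a strict preference, which must be correct, or answers "about equal" (compare [8]), which is allowed only if the gap is at most $\nu$. A noiseless user who reports ties is a $\nu$-user for every $\nu>0$.

**Learning Goals.** *Optimization* with error $\varepsilon$ asks for $x\in\Phi$ with $R(x)\ge\sup_\Phi R-\varepsilon$. *Ranking* with error $\varepsilon$ asks for a score $\hat r:\Phi\to\mathbb R$ with $\hat r(x)>\hat r(y)$ whenever $R(x)>R(y)+\varepsilon$. An algorithm must succeed with probability $1-\delta$ for every admissible $w$. Throughout, $\kappa$ denotes a sufficiently large absolute constant.

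**Theorem 1 (softmax users).** *Let $B\ge1$, $0<\varepsilon\le B$, $0<\delta\le1/4$ and $\Lambda=\ln\frac{edB}{\varepsilon\delta}$. For every $\Phi$, both tasks can be solved with error $\varepsilon$ in $O(\Lambda^4)$ batches. The total numbers of queries are*

$$\Big(d+\frac{d^2}{\varepsilon^2}\Big)\Lambda^{O(1)}\ \text{ for optimization},\qquad \Big(d+\frac{d^2}{\varepsilon^2}+B\min\Big\{1,\frac d\varepsilon\Big\}\Big)\Lambda^{O(1)}\ \text{ for ranking}.$$

*Conversely, let $\delta=1/4$ and $\varepsilon\le B/80$, and allow any number of batches. For some $\Phi$, either task needs $\Omega(d+d^2/\varepsilon^2)$ queries. If $d\ge\kappa\Lambda$, then for some $\Phi$ ranking needs $\Omega(B\min\{1,d/\varepsilon\}/\Lambda)$ queries.*

**Theorem 2 ($\nu$-users).** *Let $0<\nu\le B$, $0<\delta\le1/4$ and $L=\ln\frac{edB}{\nu\delta}$. For every $\Phi$, each of the following is possible in $O(L^4)$ batches:*

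*(a) optimization with error $O(\sqrt d\,L^2\nu)$, using $O(dL^5)$ queries;*

*(b) for any $\varepsilon\in[\nu,B]$, ranking with error $\varepsilon+O(dL^2\nu)$, using $O(dL^5+dL^4B/\varepsilon)$ queries.*

Large batches can be split. If batches hold at most $k$ queries, a budget $Q$ from Theorem 1 therefore fits in $Q/k+O(\Lambda^4)$ batches. Some adaptivity is necessary: a single batch can need $e^{\Omega(d)}$ queries (Proposition 7).

**Approach Overview.** We maintain a positive definite matrix $A$ for which $\|w\|_A=(w^\top Aw)^{1/2}$ is small. Then

$$|R(x)-R(y)|\le\|w\|_A\,\|x-y\|_{A^{-1}}.\tag{1}$$

Section 4 finds pairs with small gaps and adds them to $A$. This makes a small fraction of a typical set of trajectories tight in the norm $\|\cdot\|_{A^{-1}}$. Section 5 turns progress on that small fraction into progress on the whole set.

We first normalize. Take a maximum-volume basis of $\operatorname{span}(\Phi-\Phi)$ from the closure of $\Phi-\Phi$ [4], and pad with zero coordinates if needed. In this basis $\|w\|_\infty\le B$, and Cramer's rule gives $\|x-y\|_\infty\le1$ on $\Phi$. Let one trajectory stand for each occupied grid cube of side $\nu/(dB)$. This changes rewards by at most $\nu$, so we may assume $|\Phi|\le e^{dL}$. Set

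$$A_0=\frac{\nu^2}{dB^2}I,\quad J=2dL,\quad S=\lceil\log_2J\rceil,\quad T=\lceil\kappa L\rceil,\quad \beta=2^{-T-2},\quad M=40dS.$$

Then $\|w\|_{A_0}\le\nu$ and $S=O(L)$. We assume a $\nu$-user until Section 6.4.

## 4 Actively Generating Near-Ties

Let $\mathcal C$ be a nonempty family of disjoint nonempty subsets of $\Phi$, called *cells*. We zoom in on trajectories of similar reward with a random walk that resembles quickselect. The walk uses predicted comparisons, and all cells share the same predictors $v_1,\dots,v_T\in\mathbb R^d$.

A *walk* picks $C\in\mathcal C$ uniformly and starts from $Z_0=C\times[0,1]$, with its uniform probability measure $\mu$. The second coordinate only breaks ties and is ignored in queries. Step $t$ is as follows:

- Order the points $(x,u)\in Z_{t-1}$ lexicographically by $(v_t^\top x,u)$.
- Draw a uniform pivot $p_t\in Z_{t-1}$.
- Let $Z_t$ be the part above or below $p_t$, chosen with probability proportional to its measure.

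Given the past, the fraction $q_t$ of $Z_{t-1}$ below the pivot is uniform on $[0,1]$.

> **Algorithm 1: Tighten$(\mathcal C,A)$**
>
> 1. For $t=1,\dots,T$, run $n=16dT$ independent walks for $t-1$ steps. Draw two independent uniform points from each $Z_{t-1}$, and ask these $n$ pairs in one batch. Let $v_t$ be the shortest vector with $v_t^\top(a-b)\ge1$ whenever $a$ was strictly preferred to $b$.
> 2. Run $M$ independent *trials* in one batch. A trial runs a walk for $T$ steps, draws independent uniform $x,y\in Z_T$, and compares both with all $T$ pivots. It is *rejected* if a strict preference puts $x$ or $y$ on the side of a pivot that the walk discarded. Its outcome is $g=x-y$ if it is accepted, and $g=0$ otherwise.
> 3. Return $A'=A+\sum_{i=1}^Mg_ig_i^\top$.

The constraints in step 1 are feasible, since a multiple of $w$ satisfies them. The algorithm uses $T+1$ batches and $O(dL^2)$ queries, however many cells there are.

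Call a cell $C$ *tight* if some $Z\subseteq C$ with $|Z|\ge\beta|C|$ satisfies $\|x-y\|^2_{A'^{-1}}\le1/S$ for all $x,y\in Z$.

**Lemma 3.** *(i) With probability at least $1-M(3/4)^TB/\nu$, we have $\|w\|_{A'}^2\le\|w\|_A^2+9M\nu^2$. (ii) The expected fraction of tight cells is at least $1/2$.*

*Proof.* (i) Fix the predictors and consider one trial. Let $I_0=[\min R,\max R]$. Obtain $I_t$ by intersecting $I_{t-1}$ with $[R(p_t),\infty)$ if the walk keeps the upper part, and with $(-\infty,R(p_t)]$ otherwise. The two possible lengths sum to $|I_{t-1}|$. Hence, given the past, the expected length of $I_t$ is at most

$$\mathbb E\max\{q_t,1-q_t\}\,|I_{t-1}|=\tfrac34|I_{t-1}|.$$

By Markov's inequality, $|I_T|\le\nu$ except with probability $(3/4)^TB/\nu$. In an accepted trial, $R(x)$ and $R(y)$ satisfy each inequality defining $I_T$ up to $\nu$. So $|w^\top g|\le|I_T|+2\nu$, even if $I_T$ is empty. A union bound over the trials proves (i).

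(ii) For the analysis, run one more independent trial, with cell $C$, points $x,y$ and outcome $g$. We bound three events.

*The trial is rejected.* Say that $v$ *errs* on a query if the user strictly prefers $a$ to $b$ while $v^\top(a-b)\le0$. We use the leave-one-out argument of [19]. Given $n+1$ answered queries, the shortest feasible vector is a nonnegative combination of at most $d$ active constraint vectors, by the optimality conditions and Carathéodory's theorem. Deleting any other query leaves this vector unchanged. By symmetry, $v_t$ errs on a fresh query from its training distribution with probability at most $d/(n+1)$.

Since the walk keeps each part in proportion to its measure, $x$ is uniform on $Z_{t-1}$ given the predictors and the walk up to $p_t$. So $(x,p_t)$ is such a fresh query, and so is $(y,p_t)$. Rejection implies an error on one of these $2T$ queries. Its probability is at most $2Td/(n+1)\le1/8$.

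*The outcome is long.* Let $h=\|g\|^2_{A'^{-1}}$. The $M+1$ outcomes are exchangeable, and their squared norms under $(A'+gg^\top)^{-1}$ sum to at most $d$. The term belonging to $g$ equals $h/(1+h)$, so $\mathbb E[h/(1+h)]\le d/(M+1)$. Therefore

$$\Pr[h>1/(4S)]\le\frac{(4S+1)d}{M+1}\le\frac18.$$

Call two points *near* if their squared distance in $\|\cdot\|_{A'^{-1}}$ is at most $1/(4S)$. The first two bounds show that $x$ and $y$ are near with probability at least $3/4$.

*The points are near but the cell is not tight.* In a cell that is not tight, the points near any fixed $x$ have measure less than $\beta$. Given $A'$, the walk and $x$, the point $y$ is therefore near $x$ with probability at most $\beta/\mu(Z_T)$. Each step doubles the expectation of $1/\mu(Z_t)$, because $q\cdot\frac1q+(1-q)\cdot\frac1{1-q}=2$. So this event has probability at most $\beta2^T=1/4$.

Thus $C$ is tight with probability at least $1/2$. Since $C$ is uniform and independent of $A'$, (ii) follows. ∎

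## 5 DPP-based Reduction of the Trajectory Set

### 5.1 Background

For a finite list $G$ of vectors, viewed as the columns of a matrix, let

$$f_A(G)=\ln\det(I+G^\top A^{-1}G)=\ln\det(A+GG^\top)-\ln\det A.$$

This quantity is nondecreasing when vectors are appended, and nonincreasing in $A$. It obeys the chain rule $f_A(G,H)=f_A(G)+f_{A+GG^\top}(H)$. For $c\ge1$, define the *capacity* of $C\subseteq\Phi$ as

$$\operatorname{cap}_{A,c}(C)=\sup_G\,\big(f_A(G)-c|G|\big),$$

where $G$ ranges over lists of vectors from $C-C$, with repeats allowed. This is the log-weight of the mode of a DPP on copies of the queries in $C$, with kernel $e^{-c}(I+\text{Gram matrix})$. Capacity cannot increase when $C$ shrinks, or when $A$ or $c$ grows.

Every $g\in\Phi-\Phi$ has $\|g\|^2_{A_0^{-1}}\le X:=d^2B^2/\nu^2$. By the AM–GM inequality and $1+uX\le(1+2X)(1+u/2)$,

$$f_{A_0}(G)\le d\ln(1+|G|X/d)\le J+|G|/2.\tag{2}$$

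In particular, $\operatorname{cap}_{A_0,1}(\Phi)\le J$.

The next lemma is the key step. When a subset becomes tight, the whole set loses the capacity that the subset had, however few points the subset contains.

**Lemma 4.** *Let $Z\subseteq C$ and $A\preceq A'$. If $\|g\|^2_{A'^{-1}}\le\gamma$ for all $g\in Z-Z$, then*

$$\operatorname{cap}_{A',c}(C)\le\operatorname{cap}_{A,c}(C)-\operatorname{cap}_{A,c+\gamma}(Z).$$

*Proof.* Take lists $G$ from $Z-Z$ and $H$ from $C-C$. We have $f_{A'}(G)\le\operatorname{tr}(G^\top A'^{-1}G)\le\gamma|G|$. By the chain rule and monotonicity,

$$\begin{aligned}f_A(G,H)&\ge f_A(G)+f_{A'+GG^\top}(H)\\&=f_A(G)+f_{A'}(G,H)-f_{A'}(G)\\&\ge f_A(G)+f_{A'}(H)-\gamma|G|.\end{aligned}$$

Subtract $c(|G|+|H|)$ and take suprema over $G$ and $H$. ∎

### 5.2 Overall Algorithm

The algorithm halves the capacity bound at each of $S$ levels. Let

$$c_s=1+s/S,\qquad N=(2dL/\beta)^S,\qquad K=\lceil\log_2(4NS/\delta)\rceil.$$

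Both $\ln N$ and $K$ are $O(L^2)$.

To *peel* at level $s$, repeat the following for as long as possible. Find $C\in\mathcal C$ and $Z\subseteq C$ with $|Z|\ge\beta|C|$ and $\operatorname{cap}_{A,c_s}(Z)\le J/2^s$. Remove $Z$ from $C$, add $Z$ to the family $\mathcal P_s$, and drop $C$ if it is now empty. Peeling uses no queries.

> **Algorithm 2: Reduce$(\Phi)$**
>
> 1. Set $A=A_0$ and $\mathcal P_0=\{\Phi\}$.
> 2. For $s=1,\dots,S$:
>    - Set $\mathcal C=\mathcal P_{s-1}$ and $\mathcal P_s=\emptyset$, and peel.
>    - While $\mathcal C\ne\emptyset$, and at most $K$ times, set $A\leftarrow\text{Tighten}(\mathcal C,A)$ and peel.
>    - If $\mathcal C\ne\emptyset$, report failure.
> 3. Return $\mathcal P_S$.

**Proposition 5.** *Algorithm 2 uses $O(L^4)$ batches and $O(dL^5)$ queries. With probability at least $1-\delta/2$, it partitions $\Phi$ into at most $N=e^{O(L^2)}$ sets, within each of which all gaps are $O(\sqrt d\,L^2\nu)$.*

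*Proof.* There are at most $SK=O(L^3)$ calls to Tighten, which gives the batch and query counts. Each peel removes at least a $\beta$ fraction of a cell, and $|\Phi|\le e^{dL}$. So a cell yields at most $2dL/\beta$ pieces, and $|\mathcal P_s|\le N$ for all $s$.

Throughout level $s$, every cell satisfies $\operatorname{cap}_{A,c_{s-1}}(C)\le J/2^{s-1}$. This follows from (2) when $s=1$, and otherwise from the peeling rule of the previous level.

Suppose that a call returns $A'$ and makes $C$ tight, with witness $Z$. Since $Z$ could not be peeled just before the call, $\operatorname{cap}_{A,c_s}(Z)>J/2^s$. Lemma 4 with $\gamma=1/S$ gives

$$\operatorname{cap}_{A',c_s}(C)\le\operatorname{cap}_{A',c_{s-1}}(C)<\frac J{2^{s-1}}-\frac J{2^s}=\frac J{2^s}.$$

Every subset of $C$ now meets the capacity condition, so the next peeling exhausts $C$. By Lemma 3(ii), each call thus at least halves $|\mathcal C|$ in expectation. The probability that some level fails is at most $SN2^{-K}\le\delta/4$.

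By Lemma 3(i), the final matrix satisfies

$$\|w\|_A^2\le\nu^2+9SKM\nu^2=O(dL^4\nu^2),$$

except with probability $SKM(3/4)^TB/\nu\le\delta\cdot O(\kappa L^4)\,e^L(3/4)^{\kappa L}$. This is at most $\delta/4$ for large $\kappa$.

Finally, each $C\in\mathcal P_S$ has $\operatorname{cap}_{A,2}(C)\le1$. A list with the single vector $g\in C-C$ gives $\ln(1+\|g\|^2_{A^{-1}})\le3$. Now apply (1). ∎

## 6 Learning on the Reduced Set

Choose one representative from each set in $\mathcal P_S$. There are only $e^{O(L^2)}$ of them, so we can afford to eliminate a constant fraction at a time.

### 6.1 Sorting and Elimination

There is a sorting network on $n$ items with depth $D=O(\log n)$ [3]. We run one layer per batch and do not swap on "about equal". Each comparator is accurate to $\nu$, and maximum and minimum are 1-Lipschitz in the sup norm. By induction on the layers (see also [2]), the item in output position $i$ has reward within $D\nu$ of $\rho_i$, the $i$th largest reward.

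A *rule* says which points each finite sequence *covers*. We require that a sequence covers everything its subsequences cover. Following [14], a rule has *dimension* $m$ if every sequence of length $m$ has an entry covered by the sequence of its other entries.

Our sorts are imprecise, so we need a guarantee for all orderings of a sample at once. We obtain it by sample compression [16].

**Lemma 6.** *Suppose a rule has dimension $m\ge2$. Draw $n=\lceil\kappa m\ln m\rceil$ independent points from any distribution. With probability at least $1/2$, every ordering of the sample covers a set of measure at least $1/2$.*

*Proof.* Let $h=8m$. In a sequence of length $h+1$, fewer than $m$ entries are left uncovered by the others, since $m$ such entries would contradict the dimension bound.

Fix any ordering of the sample. Choose $h+1$ random positions and hold out one of them at random. This shows that a random subsequence of length $h$ covers, on average, at least $7/8$ of the other $n-h$ entries. So some subsequence does.

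There are at most $n^h$ ordered tuples of $h$ sample indices. For each tuple, the other draws are independent of it. By Hoeffding's inequality, the probability that the tuple covers $7/8$ of them, yet covers measure less than $1/2$, is at most $e^{-(n-h)/4}$. For large $\kappa$, we have $n^he^{-(n-h)/4}\le1/2$. ∎

Both algorithms below repeat the same iteration. Draw $n$ uniform samples from the remaining representatives, sort them, and delete the representatives covered by the sorted sequence. By Lemma 6, the expected number remaining shrinks by a factor of $3/4$. After $O(\ln(N/\delta))=O(L^2)$ iterations none remain, except with probability $\delta/2$. We then sort all the samples together.

In both cases $\log n=O(L)$, so this takes $O(L^3)$ batches and $O(nL^3)$ queries.

### 6.2 Optimization

Let a sequence cover $x$ if it has a subsequence $(a_1,b_1,\dots,a_r,b_r,z)$, with $r\ge0$, such that

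$$\|x-z\|_{V^{-1}}\le1,\qquad V=A_0+\sum_{i\le r}(a_i-b_i)(a_i-b_i)^\top.$$

We output the first trajectory of the final sort.

*Proof of Theorem 2(a).* We bound the dimension by the elliptical potential argument [11]. Let $q=\lceil6J\rceil$, and suppose no entry of $(a_1,b_1,\dots,a_q,b_q)$ is covered by the others. Take $x=a_i$ and $z=b_i$. Then appending $a_i-b_i$ to the earlier differences increases $f_{A_0}$ by more than $\ln2$. The total exceeds $q\ln2>J+q/2$, contradicting (2). So the rule has dimension $2q$, and $n=O(dL^2)$.

Now let a sorted sample cover $x$. For an entry $a$, write $\rho(a)$ for the exact sorted reward at its position. By (1) and the triangle inequality,

$$\begin{aligned}R(x)-R(z)&\le\Big(\nu^2+\sum_i\big(R(a_i)-R(b_i)\big)^2\Big)^{1/2}\\&\le\nu+\sum_i\big(\rho(a_i)-\rho(b_i)\big)+2D\nu\sqrt n.\end{aligned}$$

The pairs occupy disjoint intervals of positions before $z$, so the last sum is at most $\rho_1-\rho(z)$. Hence

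$$R(x)\le\rho_1+O(D\sqrt n\,\nu)=\rho_1+O(\sqrt d\,L^2\nu).$$

So no representative beats the best sampled trajectory by more than $O(\sqrt d\,L^2\nu)$. Proposition 5 extends this to all of $\Phi$, and the final sort loses only $O(L\nu)$. ∎

### 6.3 Ranking

Let $\eta=\varepsilon/(2B)$. Let a sequence cover $x$ if it has an entry $z$ and a subsequence $(a_1,b_1,\dots,a_r,b_r)$ with

$$x-z=\sum_i\alpha_i(a_i-b_i),\qquad|\alpha_i|\le\eta.$$

We call $z$ the *anchor* of $x$ and of every trajectory that $x$ represents. We rank trajectories by the positions of their anchors in the final sort.

*Proof of Theorem 2(b).* Let $q=\lceil d(1+1/\eta)\rceil$. We claim that among any $g_1,\dots,g_q\in\mathbb R^d$, one is a combination of the others with coefficients in $[-\eta,\eta]$. This is clear if all the vectors are zero. Otherwise we average Cramer's rule over bases, in the spirit of [5].

Draw a basis $\Gamma\subseteq\{1,\dots,q\}$ of the span with probability proportional to $|\det\Gamma|$. Some index $i$ has $\Pr[i\in\Gamma]\le d/q$. If $i\notin\Gamma$, the expansion of $g_i$ in $\Gamma$ has coefficient $\pm|\det(\Gamma-l+i)|/|\det\Gamma|$ on $g_l$. Average these expansions conditioned on $i\notin\Gamma$. For fixed $l$, the map $\Gamma\mapsto\Gamma-l+i$ is injective. So each averaged coefficient has absolute value at most

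$$\frac{\Pr[i\in\Gamma]}{\Pr[i\notin\Gamma]}\le\frac d{q-d}\le\eta.$$

Applying the claim to $g_i=a_i-b_i$ shows that the rule has dimension $2q$. Thus $n=O(dL/\eta)$, which gives the query count. If a sorted sample covers $x$, then

$$|R(x)-R(z)|\le\eta\sum_i|R(a_i)-R(b_i)|\le\eta(B+nD\nu)=\varepsilon/2+O(dL^2\nu).$$

By Proposition 5, the same bound holds for every trajectory and its anchor. The final sort adds $O(L\nu)$ to the error. ∎

### 6.4 Softmax Users

A softmax user can simulate a $\nu$-user. Let $\nu'=\min\{\nu,1\}$, and suppose the algorithm asks at most $Q$ queries. Repeating a query $O(\nu'^{-2}\ln(Q/\delta))$ times within its batch estimates the preference probability to within $\nu'/10$, except with probability $\delta/Q$.

We report a strict preference if the estimate differs from $1/2$ by more than $\nu'/10$, and "about equal" otherwise. Since $\sigma(\nu')-1/2>\nu'/5$, an accurate estimate gives a valid response. Replacing the response by the true comparison whenever the estimate is inaccurate defines a $\nu$-user. The real run agrees with the run on this user except with probability $\delta$, which we absorb by rescaling $\delta$.

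*Proof of the upper bounds in Theorem 1.* For optimization, apply Theorem 2(a) with $\nu=\varepsilon/(\kappa\sqrt d\,\Lambda^2)$. Then $L=O(\Lambda)$ and the error is at most $\varepsilon$. Each of the $O(d\Lambda^5)$ queries is repeated $(1+d/\varepsilon^2)\Lambda^{O(1)}$ times.

For ranking with $\varepsilon\ge d$, apply Theorem 2(b) with accuracy $\varepsilon/2$ and $\nu=\varepsilon/(\kappa d\Lambda^2)$. Each query is repeated $\Lambda^{O(1)}$ times, for a total of $(dB/\varepsilon)\Lambda^{O(1)}$. Appendix A treats ranking with $\varepsilon<d$. ∎

## 7 Discussion

**Summary.** Polylogarithmically many batches achieve the worst-case query complexity of fully sequential preference learning, up to logarithmic factors. The two tasks depend differently on the reward range. Optimization pays only logarithmic factors in $B$, whereas ranking at fine accuracy pays an additive term linear in $B$.

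**Limitations.** Peeling searches over subsets and evaluates DPP modes, so the algorithms do not run in polynomial time. Optimality is in the worst case over trajectory sets, not for each set separately. The ranking score need not be linear. We also assume that any two trajectories can be compared, as when they share an initial state.

**Future directions.** For noiseless optimization with $\varepsilon=B/d$ and a near-linear budget, the number of batches lies between $\Omega(\log d/\log\log d)$ and $O(\log^4d)$. Closing this gap is open. It would also be useful to identify dynamics for which peeling is efficient.

## A Ranking with Softmax Users When $\varepsilon<d$

This regime uses the fact that softmax responses reveal the size of any gap of constant order. We need two standard tools.

**Gap tests.** For constants $a<b$, $O(\Lambda)$ repetitions give an *$(a,b)$-test*, which accepts gaps at most $a$ and rejects gaps above $b$. As in Section 6.4, we may treat all such tests as valid.

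**Regression.** Ask queries with feature differences $g_1,\dots,g_n$, where $|w^\top g_i|\le16$ and $\ln n=O(\Lambda)$. Let $y_i\in\{0,1\}$ be the responses. Consider the points $v$ of a grid of mesh $1/(dn)$ in $[-B,B]^d$ that satisfy $|v^\top g_i|\le17$ for all $i$. Let $\hat w$ minimize $\sum_i(y_i-\sigma(v^\top g_i))^2$ among them. If $\nu\le1$, then except with probability $e^{-\kappa\Lambda}$,

$$\|\hat w-w\|_V^2=O(d\Lambda),\qquad V=A_0+\sum_ig_ig_i^\top.\tag{3}$$

To prove this, put $\Delta(v)_i=\sigma(v^\top g_i)-\sigma(w^\top g_i)$ and $\xi_i=y_i-\sigma(w^\top g_i)$. Hoeffding's inequality and a union bound give $|\xi^\top\Delta(v)|\le t\|\Delta(v)\|_2$ on the whole grid, with $1\le t=O(\sqrt{d\Lambda})$. The grid point nearest to $w$ is feasible and has $\|\Delta\|_2\le1$. Comparing its loss with that of $\hat w$ gives

$$\|\Delta(\hat w)\|_2^2-2t\|\Delta(\hat w)\|_2\le1+2t.$$

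So $\|\Delta(\hat w)\|_2=O(t)$. Since $\sigma'$ is bounded below on $[-17,17]$ and $\|\hat w-w\|_{A_0}\le2\nu$, (3) follows.

**Anchoring.** Run Algorithm 2 with $\nu=\min\{1,\varepsilon/\sqrt d\}/(\kappa\Lambda^2)$. This costs $(d+d^2/\varepsilon^2)\Lambda^{O(1)}$ responses and puts every reward within $\varepsilon/8$ of that of a representative.

From now on, sorts and searches use a simulated user of resolution $1/(\kappa\Lambda)$. Each comparison then costs $\Lambda^{O(1)}$ responses, and every sort is accurate to $1/8$. Let $n=\lceil\kappa(B+d+d^2\Lambda/\varepsilon^2)\rceil$. Repeat the following, drawing uniformly from the representatives that have no anchor yet.

1. Draw $n$ *landmarks* and sort them.
2. Draw $n$ more points $x_i$ and locate each among the landmarks by binary search. Apply a $(1/2,1)$-test to $x_i$ and each of its at most two neighbors. Set $g_i=x_i-z$ for an accepted neighbor $z$, or $g_i=0$ if there is none.
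3. Regress on the $g_i$ with fresh responses. Anchor every remaining $x$ that has a landmark $z$ with $\|x-z\|^2_{V^{-1}}\le16d/n$ and $|\hat w^\top(x-z)|\le1+\varepsilon/16$.

By (3), the first condition in step 3 gives $|(\hat w-w)^\top(x-z)|\le\varepsilon/16$. So the gap between a representative and its anchor is at most $1+\varepsilon/8$.

To measure progress, run step 2 on one more draw $x$. Among any $n+1$ points, at most $4B+1$ have gap above $1/4$ to all the others. So, with probability at least $7/8$, some landmark has gap at most $1/4$ to $x$. In that case, the neighbor of $x$ on the same side as this landmark has gap at most $1/2$, so some neighbor is accepted.

The exchangeability argument of Lemma 3 shows that the outcome $g$ has $\|g\|^2_{V^{-1}}>16d/n$ with probability at most $1/8$. If neither bad event occurs and (3) holds, $x$ is anchored. Thus each iteration anchors at least half of the remaining representatives in expectation. So $O(\Lambda^2)$ iterations suffice, each with $O(\Lambda)$ batches and $n\Lambda^{O(1)}$ responses.

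**The final ranking.** Every trajectory now has gap at most $1+\varepsilon/4$ to its anchor. Sort all landmarks as $z_1,z_2,\dots$, with exact sorted rewards $\rho_1\ge\rho_2\ge\cdots$. If $\varepsilon\ge6$, ranking by anchors has error at most $3+\varepsilon/2\le\varepsilon$.

If $\varepsilon<6$, a trajectory anchored at position $i$ has reward within $3$ of $\rho_i$. For all $i$ in parallel, run a binary search with $(8,9)$-tests against $z_i$. It finds $j(i)\ge i$ such that $z_{j(i)}$ is accepted and its successor, if there is one, is rejected. Then $\rho_i-\rho_{j(i)}\le10$ and $\rho_i-\rho_{j(i)+1}>7$.

Let $x$ and $y$ be anchored at positions $i\le j$. If $j>j(i)$, we know that $R(x)>R(y)$. Otherwise their gap is at most $16$, and we call the pair *close*.

The Kiefer–Wolfowitz theorem [15] gives a distribution $p$ on at most $d^2$ differences of close pairs such that $(v^\top g)^2\le d\,\mathbb E_{g'\sim p}(v^\top g')^2$ for every $v$ and every close difference $g$. Ask each $g'$ exactly $\lceil np(g')\rceil$ times, which is $O(n)$ queries in total, and regress. By (3), $\hat w$ estimates the reward difference of every close pair to within $\varepsilon/4$.

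For close pairs, declare $x$ better than $y$ when $\hat w^\top(x-y)>\varepsilon/4$. All known and declared relations are true, and they include every pair with gap above $\varepsilon/2$. Any linear extension is therefore a ranking with error $\varepsilon/2+2\nu\le\varepsilon$ on the original set. ∎

## B Lower Bounds

*Proof of the lower bounds in Theorem 1.* Suppose an algorithm asks at most $Q$ queries and succeeds with probability $3/4$.

**Optimization.** We use Assouad's hypercube argument. Let $\Phi=\{0,1\}^d$, and let $w$ be uniform on $\{\pm a\}^d$ with $a=8\varepsilon/d$. An $\varepsilon$-optimal point has at most $d/8$ wrong coordinates. So the algorithm gets at most $3d/8$ coordinates wrong in expectation.

Flipping one sign of $w$ changes each logit by at most $2a$. This contributes KL divergence at most $a^2/2$ per query. By Pinsker's inequality, each coordinate is wrong with probability at least $\frac12(1-a\sqrt Q/2)$. Hence $Q\ge d^2/(256\varepsilon^2)$.

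For fixed random bits, there are at most $2^Q$ outputs. Each is $\varepsilon$-optimal for at most an $e^{-9d/32}$ fraction of the vectors $w$. Hence also $Q=\Omega(d)$. Both bounds apply to ranking, since a point of highest score is $\varepsilon$-optimal.

**Ranking.** As in the lower bounds of [14], we hide one exceptional comparison among many. First suppose $\varepsilon\ge2\Lambda$, and let $q=\lfloor B/(80\varepsilon)\rfloor$. There are $q$ unit vectors in dimension $h=O(\Lambda)$ whose pairwise inner products are at most $1/2$.

Use $t=\lfloor\min\{d/(h+1),\,\varepsilon/(2\Lambda)\}\rfloor\ge1$ orthogonal blocks. Block $s$ contains a unit vector $e_s$ and, orthogonal to it, copies $u_{s,1},\dots,u_{s,q}$ of these vectors. The trajectories are

$$a_{s,i}=4i\,e_s+(4q+4)\sum_{s'<s}e_{s'},\qquad b_{s,i}=a_{s,i}-\tfrac34e_s+u_{s,i}.$$

The candidate weights are

$$w_s=5\varepsilon\Big(e_s+\frac1t\sum_{s'\ne s}e_{s'}\Big),\qquad w_{s,i}=w_s+5\varepsilon\,u_{s,i}.$$

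For all these weights, rewards lie in $[0,B]$ and distinct trajectories have gap at least $\varepsilon/t$. Every $w_s$ induces the same increasing order $b_{1,1},a_{1,1},b_{1,2},\dots,a_{t,q}$. The vector $w_{s,i}$ reverses only the pair $\{a_{s,i},b_{s,i}\}$. That pair has gap above $\varepsilon$ under both $w_s$ and $w_{s,i}$, so no ranking is correct for both.

Assume $Q\le tq$. All softmax responses on distinct trajectories are then correct, except with probability $Qe^{-\varepsilon/t}\le1/16$. Run the algorithm against the common order. Some pair $\{a_{s,i},b_{s,i}\}$ is queried with probability at most $Q/(tq)$. The runs under $w_s$ and $w_{s,i}$ therefore have total variation distance at most $1/8+Q/(tq)$. Success requires distance at least $1/2$, so

$$Q\ge\tfrac38tq=\Omega\big(B\min\{1,d/\varepsilon\}/\Lambda\big).$$

If $\varepsilon<2\Lambda$, apply this bound to the easier accuracy $2\Lambda$. This is allowed unless $B<160\Lambda$, in which case the claimed bound is constant and follows from the first part. ∎

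**Proposition 7.** *Consider optimization with a noiseless user and $\delta=1/4$.*

*(i) For some $\Phi$ and $\varepsilon=B/10$, a single batch needs $e^{\Omega(d)}$ queries.*

*(ii) For some $\Phi$ and any $\varepsilon\le B/100$, an algorithm with batches of size $k\ge d$ needs $\Omega(\ln(B/\varepsilon)/\ln(ek/d))$ batches.*

*Proof.* (i) Let $\Phi$ consist of $e_d$ and the unit sphere of $\mathbb R^{d-1}\times\{0\}$. Let $w=(u,\theta)$, where $u$ is a uniform unit vector and $\theta\in\{1/2,3/2\}$. Take $B=5/2$. The output must be $e_d$ exactly when $\theta=3/2$. A response depends on $\theta$ only if it compares $e_d$ with a sphere point $x$ satisfying $u^\top x\ge1/2$. This has probability at most $e^{-(d-1)/8}$ per query, so at least $\frac12e^{(d-1)/8}$ queries are needed.

(ii) Let $B=1$, let $\Phi$ be the sphere of radius $1/2$, and let $w$ be a uniform unit vector. A fixed output is $\varepsilon$-optimal on a cap of measure at most $(4\varepsilon)^{(d-1)/2}$. Any $k$ hyperplanes form at most $(ek/d)^d$ regions. So, for fixed random bits and outside a null set of $w$, an algorithm with $r$ batches has at most $(ek/d)^{dr}$ outputs. Thus $(ek/d)^{dr}(4\varepsilon)^{(d-1)/2}\ge3/4$, which gives the claim. ∎
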